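\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\hd}{\mathit{head}}
\newcommand{\ps}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Lower Bounds for Prioritized Logic Programs\\ without Mutual Defeasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang proposed the absence of mutually defeasible rules as a condition for a prioritized logic program to have only one reduct. We determine, to within one unit in the exponent, how far this condition limits the number of consistent answer sets of a given size. For every fixed $k\geq 3$, we construct ground programs with at most $n$ rules, no two of them mutually defeasible, that have $n^{k-2-o(1)}$ answer sets of size $k$, each with a reduct of its own. We prove that the maximum for such programs is $o(n^{k-1})$. Unrestricted programs reach order $n^{k}$, while the known method of removing mutual conflicts gives order $n^{\lfloor k/2\rfloor}$. If all defeasibility cycles up to a fixed length are excluded, the maximum is still $(n/k)^{(1+o(1))k}$, provided that both $k$ and $n/k$ tend to infinity. We then show that, under the Strong Exponential Time Hypothesis, for $k\geq5$ and $\varepsilon>0$, no $O(n^{k-2-\varepsilon})$ algorithm decides whether a program without mutually defeasible rules has an answer set of size at most $k$.
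\end{abstract}

\section{Introduction}

The usual way to express a choice in a logic program is to write rules that defeat one another. Zhang \cite{zhang} called such rules \emph{mutually defeasible}, and studied them in the prioritized logic programs of Zhang and Foo \cite{zf}. His Unique Answer Set Theorem asserts that a program has a unique reduct if no two of its rules, apart from the most preferred ones, are mutually defeasible. A cycle of four rules shows that the assertion cannot hold as stated (Example~\ref{ex:four}). This leaves a quantitative question: how much choice does a program lose when mutual defeasibility is forbidden?

Earlier work suggests that the number of answer sets might fall to about its square root. Cholewi\'nski and Truszczy\'nski \cite{ct} proved that the maximum number of answer sets of a normal program with $n$ rules is $\Theta(3^{n/3})$. Gaspers and Li \cite{gaspers} considered argumentation frameworks with $n$ arguments and no mutual attacks. They placed the maximum number of preferred extensions between $\Omega(3^{n/6})$ and $1.2321^{n}$, and they showed how to remove mutual attacks by doubling the arguments involved. The same square root appears if we count answer sets of a fixed size $k$, the parameter studied in \cite{trusz}. A program making $k$ independent choices has about $(n/k)^k$ answer sets of size $k$. After doubling, each choice occupies two literals, and only order $n^{\lfloor k/2\rfloor}$ answer sets of size $k$ are obtained. We know of no better construction in the literature.

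In this paper we prove two lower bounds which show that, for small answer sets, the true loss is much smaller. All our programs are finite and ground, and only consistent answer sets are counted. First, let $f_2(n,k)$ be the largest number of answer sets of size $k$ of a program with at most $n$ rules, no two of which are mutually defeasible. We prove that for every fixed $k\geq3$,
\[
n^{k-2-o(1)}\ \leq\ f_2(n,k)\ =\ o(n^{k-1}).
\]
So the condition lowers the exponent by at least one and at most two, however large $k$ is. In our programs each of these answer sets comes from a different reduct. Together with a separate construction for $k=3,4$, the lower bound has exponent greater than $k/2$ for every $k\geq3$. We also show that strengthening the condition does not restore the square root. If all defeasibility cycles up to a fixed length are excluded, and both $k$ and $n/k$ tend to infinity, then the logarithm of the maximum is asymptotically the same as for unrestricted programs.

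Second, we consider the cost of finding a small answer set. Assuming the Strong Exponential Time Hypothesis, we prove that for $k\geq5$ and $\varepsilon>0$, the existence of an answer set of size at most $k$ cannot be decided in time $O(n^{k-2-\varepsilon})$ for programs without mutually defeasible rules. Exhaustive search handles the programs in our reduction in time $O(n^{k+1})$.

Both lower bounds come from one construction. It combines Behrend's use of lattice points on a sphere \cite{behrend} with a matrix of rank two, whose signs decide which of two conflicting rules is to be defeated.

Section 2 recalls prioritized logic programs and relates their answer sets to directed graphs. Section 3 gives the construction and the bounds on $f_2(n,k)$, and section 4 extends the construction to longer cycles. Section 5 proves the lower bound on running time. Section 6 closes with remarks on related work and on what remains open.

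\section{Prioritized Logic Programs}

A \emph{literal} is a ground atom or its classical negation. An \emph{extended logic program} $\Pi$ \cite{gl} is here a finite set of rules
\[
r:\quad L_0\leftarrow L_1,\ldots,L_p,\ \naf L_{p+1},\ldots,\naf L_q ,
\]
where the $L_i$ are literals. We write $\hd(r)=\{L_0\}$, $\ps(r)=\{L_1,\ldots,L_p\}$ and $\ngt(r)=\{L_{p+1},\ldots,L_q\}$. A rule with empty head is a constraint. For a set $S$ of literals, $\Pi^S$ consists of the rules $r$ with $\ngt(r)\cap S=\emptyset$, stripped of their negative bodies. A consistent set $S$ is an \emph{answer set} of $\Pi$ if it is the least set closed under the rules of $\Pi^S$ with nonempty heads, and it violates no constraint of $\Pi^S$. Its \emph{size} is $|S|$. Logarithms are to base 2 unless a base is shown.

A \emph{prioritized logic program} (PLP) is a pair $\mathcal P=(\Pi,<)$, where $<$ is a strict partial ordering of $\Pi$, and $r<r'$ means that $r$ is preferred to $r'$. We identify rules with their names. A program \emph{defeats} a rule $r$ if it has an answer set and all its answer sets meet $\ngt(r)$.

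\begin{definition}[\cite{zf,zhang}]
Let $\mathcal P=(\Pi,<)$ and $\Pi'\subseteq\Pi$. A \emph{step} removes from $\Pi'$ a nonempty set $X$ of rules such that
\begin{enumerate}
\item[(a)] some rule of $\Pi'$ is preferred to all members of $X$, and $\Pi'-X$ defeats all members of $X$; and
\item[(b)] there are no $r\in X$ and nonempty $Y\subseteq\Pi'$ such that $r$ is preferred to all members of $Y$ and $\Pi'-Y$ defeats all members of $Y$.
\end{enumerate}
A \emph{reduct} of $\mathcal P$ is a program that is reached from $\Pi$ by zero or more steps and admits no further step. The \emph{answer sets} of $\mathcal P$ are the answer sets of its reducts.
\end{definition}

If $S$ is an answer set of the program left after a step, restoring the removed rules does not change the transformed program for $S$. Hence every answer set of $\mathcal P$ is an answer set of $\Pi$ \cite[Corollary 1]{zhang}.

\begin{definition}
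For $r\in\Pi$, let $\mathcal D(r)$ be the least set of literals that includes $\hd(r)$ and includes $\hd(r')$ for every $r'\in\Pi$ with $\ps(r')\cap\mathcal D(r)\neq\emptyset$. Following \cite{zhang}, a rule $r'$ is \emph{defeasible through} $r$ if $\ngt(r')\cap\mathcal D(r)\neq\emptyset$. A \emph{defeasibility cycle} of length $\ell\geq2$ is a cyclic sequence of $\ell$ distinct rules, each defeasible through its predecessor. Two rules are \emph{mutually defeasible} if they form a cycle of length 2.

For $g\geq2$, we denote by $f_g(n,k)$ the largest number of consistent answer sets of size $k$ of a PLP that has at most $n$ rules and no defeasibility cycle of length at most $g$.
\end{definition}

This definition restricts all rules, including the most preferred ones. So the programs that it admits satisfy the hypothesis of the first part of \cite[Theorem 4]{zhang}.

\begin{example}\label{ex:four}
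Consider the following PLP:
\begin{quote}
$N_0: Z\leftarrow Z$,\\
$N_1: A\leftarrow \naf D$, \qquad $N_2: B\leftarrow\naf A$,\\
$N_3: C\leftarrow \naf B$, \qquad $N_4: D\leftarrow\naf C$,\\
$N_0<N_i$ for $i=1,2,3,4$.
\end{quote}
No two rules are mutually defeasible. One step may remove either $\{N_2,N_4\}$ or $\{N_1,N_3\}$, and no further step is then possible. So there are two reducts, with answer sets $\{A,C\}$ and $\{B,D\}$.
\end{example}

All our lower bounds use programs of this form. A directed graph $G$ is \emph{oriented} if it has no loops and no cycles of length 2. A \emph{kernel} of $G$ is a set $K$ of vertices with no arc between its members, such that every vertex outside $K$ receives an arc from $K$. For an oriented graph $G$, let $\Pi(G)$ have the vertices of $G$ as atoms and contain, for each vertex $v$, the rule
\[
r_v:\quad v\leftarrow\naf u_1,\ldots,\naf u_p,
\]
where $u_1,\ldots,u_p$ are the vertices with an arc to $v$. The answer sets of $\Pi(G)$ are exactly the kernels of $G$; this well known correspondence \cite{dt} is immediate from the definitions. Let $\mathcal P(G)$ be obtained by adding a rule $N_0:Z\leftarrow Z$, with $Z$ a new atom, and the preferences $N_0<r_v$ for all $v$.

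\begin{proposition}\label{prop:graph}
Let $G$ be an oriented graph. The defeasibility cycles of $\mathcal P(G)$ correspond to the directed cycles of $G$. The answer sets of $\mathcal P(G)$ are the kernels of $G$, and each is the only answer set of some reduct.
\end{proposition}

\begin{proof}
We have $\mathcal D(r_u)=\{u\}$, so $r_v$ is defeasible through $r_u$ exactly when $u\to v$. The rule $N_0$ has no negative body and lies on no cycle. This proves the first claim.

Every answer set of $\mathcal P(G)$ is an answer set of $\Pi(G)\cup\{N_0\}$, and hence a kernel. Conversely, let $K$ be a kernel and put $R=\{N_0\}\cup\{r_v\mid v\in K\}$. No head in $R$ occurs in a negative body in $R$. So $K$ is the only answer set of $R$, and no subprogram of $R$ defeats a rule of $R$. In particular, $R$ admits no step. The set $X=\{r_v\mid v\notin K\}$, if nonempty, can be removed in one step: (a) holds because $N_0$ is preferred to its members and $R$ defeats them, and (b) holds because no $r_v$ is preferred to any rule. Thus $R$ is a reduct.
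\end{proof}

For the upper bound we need to pass from an arbitrary program to an oriented graph. Given $\Pi$, write $L\Rightarrow L'$ if some $r\in\Pi$ has $L\in\ngt(r)$ and $L'\in\mathcal D(r)-\ngt(r)$.

\begin{proposition}\label{prop:lit}
Suppose that no two rules of $\Pi$ are mutually defeasible.
\begin{enumerate}
\item There are no literals $L,L'$ with both $L\Rightarrow L'$ and $L'\Rightarrow L$.
\item If $S,T$ are consistent answer sets of $\Pi$ and $L'\in S-T$, then $L\Rightarrow L'$ for some $L\in T-S$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $r$ witnesses $L\Rightarrow L'$ and $r'$ witnesses $L'\Rightarrow L$. Then each rule is defeasible through the other. They are distinct because $L'\in\ngt(r')-\ngt(r)$. This contradicts the assumption.

(2) We claim that for every $L'\in S-T$ there is a rule $r$ with
\[
\ngt(r)\cap S=\emptyset,\qquad \ngt(r)\cap T\neq\emptyset,\qquad L'\in\mathcal D(r).
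\]
We use induction on the stage at which $L'$ is first derived in $\Pi^S$. Let $r'$ be a rule that derives it at this stage, so that $\ngt(r')\cap S=\emptyset$ and all of $\ps(r')$ is derived earlier. If $\ngt(r')$ meets $T$, take $r=r'$. Otherwise, since $T$ is closed under $\Pi^T$ and $L'\notin T$, some $L''\in\ps(r')$ lies in $S-T$. The rule $r$ obtained by induction for $L''$ has $L''\in\mathcal D(r)$, and therefore $L'\in\mathcal D(r)$. This proves the claim.

Now choose $L\in\ngt(r)\cap T$. Since $\ngt(r)\cap S=\emptyset$, we have $L\notin S$ and $L'\notin\ngt(r)$. So $L\Rightarrow L'$.
\end{proof}

\section{Mutual Defeasibility and Small Answer Sets}

We first describe the idea of the construction. An answer set will select $k$ integer vectors with prescribed inner products. Two vectors conflict if their inner product is wrong, but only one of them is allowed to defeat the other. We decide which one by whether the inner product is too large or too small. We must then ensure that every unselected vector loses at least one of its conflicts with the selected ones. Two linear equations on the selected vectors will suffice for this, whatever the value of $k$.

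\begin{definition}\label{def:G}
A $k\times k$ integer matrix $M$ is \emph{one-sided} if $M_{ii}=1$ for all $i$ and $M_{ij}M_{ji}\leq0$ for all $i\neq j$.

Let $M$ be one-sided, let $B_1,\ldots,B_k$ be finite subsets of $\mathbb Z^d$, let $b=(b_1,\ldots,b_k)$ be a tuple of vectors in $\mathbb Z^d$, and let $c$ be a symmetric $k\times k$ integer matrix. The \emph{$i$th class} of the graph $G(M,b,c)$ consists of the vertices $(i,x)$ such that $x\in B_i$ and
\begin{equation}\label{eq:vertex}
\ip{x}{x}=c_{ii},\qquad \ip{x}{b_i}=\sum_{j=1}^k M_{ij}c_{ij}.
\end{equation}
There is an arc from $(j,y)$ to $(i,x)$ if either
\begin{enumerate}
\item $j=i$ and $y$ strictly precedes $x$ in the lexicographic ordering; or
\item $j\neq i$ and $M_{ij}\,(\ip{x}{y}-c_{ij})>0$.
\end{enumerate}
A tuple $(x_1,\ldots,x_k)\in B_1\times\cdots\times B_k$ \emph{fits} $(b,c)$ if $\sum_jM_{ij}x_j=b_i$ for all $i$, and $\ip{x_i}{x_j}=c_{ij}$ for all $i,j$.
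\end{definition}

\begin{proposition}\label{prop:kernel}
The graph $G(M,b,c)$ is oriented, and any two vertices of the same class are joined by an arc. If $(x_1,\ldots,x_k)$ fits $(b,c)$, then $K=\{(1,x_1),\ldots,(k,x_k)\}$ is a kernel.
\end{proposition}

\begin{proof}
The arcs inside a class form a strict linear ordering. Suppose that $i\neq j$ and that there are arcs in both directions between $(i,x)$ and $(j,y)$. With $\delta=\ip{x}{y}-c_{ij}$, we get $M_{ij}\delta>0$ and $M_{ji}\delta>0$. Then $M_{ij}M_{ji}>0$, which is excluded. So the graph is oriented.

Let $(x_1,\ldots,x_k)$ fit $(b,c)$. Each $(i,x_i)$ is a vertex, since $\ip{x_i}{x_i}=c_{ii}$ and $\ip{x_i}{b_i}=\sum_jM_{ij}\ip{x_i}{x_j}=\sum_jM_{ij}c_{ij}$. There is no arc inside $K$, since $\ip{x_i}{x_j}=c_{ij}$.

Now let $(i,x)$ be any vertex with $x\neq x_i$. Substituting $b_i=\sum_jM_{ij}x_j$ in the second equation of (\ref{eq:vertex}) gives
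\[
\sum_{j=1}^kM_{ij}\,(\ip{x}{x_j}-c_{ij})=0.
\]
We move the term $j=i$ to the right, and use $M_{ii}=1$ and $\ip{x}{x}=\ip{x_i}{x_i}=c_{ii}$:
\[
\sum_{j\neq i}M_{ij}\,(\ip{x}{x_j}-c_{ij})\ =\ c_{ii}-\ip{x}{x_i}\ =\ \tfrac12\|x-x_i\|^2\ >\ 0.
\]
Some term on the left is therefore positive. For that $j$ there is an arc from $(j,x_j)$ to $(i,x)$.
\end{proof}

The next proposition shows that prescribing the inner products costs very little. The exponent depends only on the rank of $M$.

\begin{proposition}\label{prop:count}
Let $M$ be a one-sided $k\times k$ matrix of rank $\rho$ over the reals. There is a constant $C$, depending only on $M$, such that for every integer $m\geq2$ some graph $G(M,b,c)$ has at most $km$ vertices and at least
\[
m^{k-\rho}\,2^{-C\sqrt{\log m}}
\]
kernels of size $k$.
\end{proposition}

\begin{proof}
Put $s=\sqrt{\log m}$, $d=\lceil s\rceil$ and $q=\lfloor m^{1/d}\rfloor$. Then $d\leq2s$, $q\leq2^s$ and $m2^{-d}\leq q^d\leq m$. Let every $B_i$ be $\{0,\ldots,q-1\}^d$, so that each class has at most $m$ vertices.

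Each of the $q^{kd}$ tuples fits exactly one pair $(b,c)$. We count the pairs that occur. Choose $\rho$ rows of $M$ that span its row space. The corresponding $\rho$ vectors $b_i$ determine the others. Each coordinate of each $b_i$ takes at most $\mu q$ values, where $\mu=\max_i\sum_j|M_{ij}|$. Each $c_{ij}$ takes at most $dq^2$ values. So at most $(\mu q)^{\rho d}(dq^2)^{k^2}$ pairs occur, and one of them is fitted by at least
\[
q^{(k-\rho)d}\,\mu^{-\rho d}\,(dq^2)^{-k^2}\ \geq\ m^{k-\rho}\,2^{-kd}\,\mu^{-\rho d}\,(dq^2)^{-k^2}\ \geq\ m^{k-\rho}\,2^{-Cs}
\]
tuples, for a suitable $C$. By Proposition~\ref{prop:kernel}, these tuples give distinct kernels of size $k$.
\end{proof}

\begin{theorem}[Small Answer Set Theorem]\label{th:main}
For every $k\geq3$ there is a constant $C$ with the following property. For all sufficiently large $n$, some PLP with at most $n$ rules, no two of them mutually defeasible, has at least
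\[
n^{k-2}\,2^{-C\sqrt{\log n}}
\]
answer sets of size $k$. Each of them is the only answer set of some reduct.
\end{theorem}

\begin{proof}
Take
\begin{equation}\label{eq:M}
M_{ij}=1+j-i\qquad(1\leq i,j\leq k).
\end{equation}
Then $M_{ii}=1$, and $M_{ij}M_{ji}=1-(j-i)^2\leq0$ for $i\neq j$, so $M$ is one-sided. Its rows span the same space as $(1,\ldots,1)$ and $(1,2,\ldots,k)$, so its rank is 2. Apply Proposition~\ref{prop:count} with $m=\lfloor(n-1)/k\rfloor$, and then apply Proposition~\ref{prop:graph} to the resulting graph.
\end{proof}

We next show that the exponent cannot be raised by more than one, even with positive bodies, classical negation, constraints and several rules for the same head. A \emph{simplex} in a $(k-1)$-uniform hypergraph is a set of $k$ vertices all of whose $(k-1)$-subsets are edges. We use the following published result.

\begin{quote}
\textbf{Simplex removal lemma} \cite{gowers,nrs,rskokan}. For every $k\geq3$ and $\varepsilon>0$ there is $\delta>0$ such that every $(k-1)$-uniform hypergraph with $n$ vertices and at most $\delta n^k$ simplices can be made free of simplices by deleting at most $\varepsilon n^{k-1}$ edges.
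\end{quote}

\begin{theorem}\label{th:upper}
For every fixed $k\geq3$, we have $f_2(n,k)=o(n^{k-1})$.
\end{theorem}

\begin{proof}
Let $\Pi$ have at most $n$ rules, no two mutually defeasible, and let $\mathcal F$ be the family of its consistent answer sets of size $k$. Since preferences create no answer sets, it suffices to bound $|\mathcal F|$. All members of $\mathcal F$ consist of heads of rules, so they lie in a set $V$ of $n$ literals. We regard $\Rightarrow$ as a set of arcs, and derive three facts from Proposition~\ref{prop:lit}.

\smallskip\noindent
\textbf{Fact 1}. \emph{Distinct members of $\mathcal F$ share at most $k-2$ literals.}

Indeed, $S-T=\{u\}$ and $T-S=\{v\}$ would give both $u\Rightarrow v$ and $v\Rightarrow u$.

\smallskip\noindent
\textbf{Fact 2}. \emph{Let $S,T\in\mathcal F$ with $|S-T|=2$. Each literal of $T-S$ receives an arc from one literal of $S-T$ and sends an arc to the other.}

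There are four pairs with one literal in $S-T$ and one in $T-S$, and each pair carries at most one arc. Each of the four literals receives at least one of these arcs. So every pair carries an arc and every literal receives exactly one, which gives the fact.

\smallskip
Let $H$ be the hypergraph on $V$ whose edges are the $(k-1)$-subsets of the members of $\mathcal F$.

\smallskip\noindent
\textbf{Fact 3}. \emph{Every simplex of $H$ belongs to $\mathcal F$.}

Suppose that $Q$ is a simplex and $Q\notin\mathcal F$. For each $u\in Q$ there is a literal $u^*\notin Q$ such that $S_u=(Q-\{u\})\cup\{u^*\}$ belongs to $\mathcal F$. Let $u,v\in Q$ be distinct. Then $S_u\neq S_v$, and Fact 1 gives $u^*\neq v^*$. Hence
\[
S_u-S_v=\{v,u^*\},\qquad S_v-S_u=\{u,v^*\}.
\]
Apply Fact 2 to the literal $u$. If $u^*\Rightarrow u$, then $u\Rightarrow v$; otherwise $v\Rightarrow u$. Whether $u^*\Rightarrow u$ holds does not depend on $v$. So each $u\in Q$ either sends arcs to all other members of $Q$ or receives arcs from all of them. As $k\geq3$, two members of $Q$ are of the same kind. They are joined by arcs in both directions, contrary to Proposition~\ref{prop:lit}. This proves Fact 3.

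\smallskip
The simplices of $H$ are thus exactly the members of $\mathcal F$. By Fact 1 no two of them share an edge, so there are at most $n^{k-1}$. Fix $\varepsilon>0$ and take $\delta$ from the removal lemma. If $n\geq1/\delta$, then deleting at most $\varepsilon n^{k-1}$ edges destroys all simplices. Each deletion destroys at most one, so $|\mathcal F|\leq\varepsilon n^{k-1}$.
\end{proof}

The exponent in Theorem~\ref{th:main} exceeds $k/2$ when $k\geq5$. For $k=3$ and $k=4$ we can pass $k/2$ by a different construction, which starts from a small program.

\begin{example}\label{ex:nine}
Take atoms $H_i$, with indices modulo 6, and $T_i$, with indices modulo 3. Consider the nine rules
\begin{quote}
$H_i\leftarrow\naf H_{i-1},\ \naf T_i$ \qquad $(i=0,\ldots,5)$,\\
$T_i\leftarrow\naf T_{i-1},\ \naf H_{i-1},\ \naf H_{i+2}$ \qquad $(i=0,1,2)$.
\end{quote}
No two are mutually defeasible. The following five sets are answer sets:
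\[
\{H_0,H_2,H_4\},\ \{H_1,H_3,H_5\},\ \{H_1,T_0,H_4\},\ \{T_1,H_2,H_5\},\ \{H_0,H_3,T_2\}.
\]
Each takes one atom from each of the classes $\{H_0,H_1,T_1\}$, $\{H_2,H_3,T_0\}$ and $\{H_4,H_5,T_2\}$. Every $H_i$ occurs in two of the five sets, and every $T_i$ in one.
\end{example}

Gowers and Long \cite{glong} used this pattern of five triples, together with its uneven frequencies, in their lower bound for 2-comparable sets. Their idea carries over to answer sets by means of a product operation.

\begin{proposition}\label{prop:small}
For all sufficiently large $n$, we have $f_2(n,3)\geq n^{1.52}$ and $f_2(n,4)\geq n^{2.03}$.
\end{proposition}

\begin{proof}
A \emph{$k$-system} is an oriented graph whose vertices are divided into $k$ classes, together with a family of kernels that each meet every class once. Deleting vertices that lie in no member of the family leaves a $k$-system.

Given $k$-systems with classes $V_i$ and $V_i'$, their product has classes $V_i\times V_i'$. It has an arc $(u,u')\to(v,v')$ if $u\to v$, or if $u'\to v'$ and there is no arc in either direction between $u$ and $v$. This graph is oriented. Let $K=\{u_1,\ldots,u_k\}$ and $K'=\{u_1',\ldots,u_k'\}$ belong to the two families, indexed by class. We claim that $\{(u_i,u_i')\mid1\leq i\leq k\}$ is a kernel. It contains no arc. Let $(v,v')$ be any other vertex. If $v\notin K$, then $u_j\to v$ for some $j$. If $v\in K$, then $v'\notin K'$, so $u_j'\to v'$ for some $j$, and there is no arc between $u_j$ and $v$. In both cases $(u_j,u_j')\to(v,v')$. So the product is a $k$-system, with one kernel for each pair $(K,K')$.

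Take the $5t$-th power of the 3-system in Example~\ref{ex:nine}. Keep only the kernels in which each of the five sets occurs $t$ times as a factor, and delete the unused vertices. The number of kernels kept and the size $m_t$ of each class are
\[
\frac{(5t)!}{(t!)^5}=2^{5t\log5-o(t)},\qquad
m_t=\frac{(5t)!}{(2t)!\,(2t)!\,t!}=2^{5t(\log5-4/5)-o(t)}.
\]
So there are $m_t^{\alpha+o(1)}$ kernels, where $\alpha=\log5/(\log5-4/5)>1.525$.

For $k=4$, add a class consisting of one isolated vertex, which joins every kernel. Place the new class in each of the four positions in turn, and multiply the four resulting systems. The product has classes of size $m_t^3$ and a family of $m_t^{4\alpha+o(1)}$ kernels, and $4\alpha/3>2.03$.

In each case choose the largest $t$ that gives fewer than $n$ vertices. Since $\log m_{t+1}/\log m_t\to1$, the bounds follow from Proposition~\ref{prop:graph}.
\end{proof}

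\section{Longer Cycles of Defeasibility}

In view of Example~\ref{ex:four}, one might strengthen Zhang's condition by excluding all defeasibility cycles up to some length $g$. If every choice is spread around a cycle longer than $g$, it occupies more than $g/2$ literals, and the exponent is less than $2k/g$. We now show that the exponent can instead remain $k-o(k)$. For this we apply Definition~\ref{def:G} to the matrices of strong products of directed cycles, which Gadouleau and Riis \cite{gr} used in network coding.

\begin{theorem}\label{th:girth}
Fix $g\geq2$ and let $\gamma=\log g/\log(g+1)$, so that $\gamma<1$.
\begin{enumerate}
\item For every fixed $k\geq2$, we have $f_g(n,k)\geq n^{k-gk^{\gamma}-o(1)}$.
\item If $k\to\infty$ and $n/k\to\infty$, then $f_g(n,k)=(n/k)^{(1+o(1))k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $E$ be the matrix indexed by $\mathbb Z_{g+1}$ with $E_{aa}=1$, $E_{a,a+1}=-1$ and all other entries zero. Its null space consists of the constant vectors, so its rank is $g$. Put $t=\lceil\log_{g+1}k\rceil$. The Kronecker power $E^{\otimes t}$ has unit diagonal and rank $g^t\leq gk^\gamma$. Its entry at $(i,j)$, where $i,j\in\mathbb Z_{g+1}^t$, is nonzero only if $j-i\in\{0,1\}^t$.

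The nonzero off-diagonal entries support no closed walk of length $\ell$ with $1\leq\ell\leq g$. For in a coordinate that changes along such a walk, the increments would add up to a number between $1$ and $g$, which is nonzero modulo $g+1$. Let $M$ be any $k\times k$ principal submatrix of $E^{\otimes t}$. The case $\ell=2$ shows that $M$ is one-sided, and its rank is at most $gk^\gamma$.

Consider a directed cycle of a graph $G(M,b,c)$. It cannot stay in one class, because the arcs there follow a linear ordering. An arc from class $j$ to a different class $i$ requires $M_{ij}\neq0$. So the changes of class along the cycle, read backwards, form a closed walk on nonzero off-diagonal entries of $M$. Hence the cycle has length greater than $g$. Propositions~\ref{prop:graph} and~\ref{prop:count}, with $m=\lfloor(n-1)/k\rfloor$, now give (1).

(2) An answer set of size $k$ consists of $k$ heads of rules, so $f_g(n,k)\leq\binom nk\leq(en/k)^k$.

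For the lower bound, fix $0<\varepsilon<1/2$ and choose $h\geq2$ with $gh^\gamma\leq\varepsilon h$. Put $m=\lfloor(n-1)/k\rfloor$, which tends to infinity. By the proof of (1), once $m$ is large there is an oriented graph with at most $hm$ vertices, no directed cycle of length at most $g$, and at least $m^{(1-2\varepsilon)h}$ kernels of size $h$. Take $a=\lfloor k/h\rfloor$ disjoint copies and add $k-ah$ isolated vertices. The resulting graph has at most $km\leq n-1$ vertices and at least $m^{(1-2\varepsilon)ah}$ kernels of size $k$. We have $ah/k\to1$ and $\log m/\log(n/k)\to1$. Since $\varepsilon$ is arbitrary, Proposition~\ref{prop:graph} completes the proof.
\end{proof}

The upper bound in part (2) makes no use of the restriction on cycles. So in this range, excluding short defeasibility cycles leaves the leading term of the logarithm of the maximum unchanged.

\section{Computing Small Answer Sets}

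If an oriented graph $G$ has $n$ vertices, exhaustive search decides in time $O(n^{k+1})$ whether $\mathcal P(G)$ has an answer set of size at most $k$. In this section we show that the absence of mutual defeasibility is unlikely to permit a much smaller exponent.

The \emph{Strong Exponential Time Hypothesis} (SETH) \cite{ip} states that for every $\delta>0$ there is $w$ such that the satisfiability of CNF formulas with $N$ variables and clauses of length at most $w$ cannot be decided in time $O(2^{(1-\delta)N})$. Our reduction follows that of P\u{a}tra\c{s}cu and Williams \cite{pw} for dominating sets, in which a vertex represents an assignment to a block of variables. Doubling these vertices would leave room for only $k/2$ blocks. Proposition~\ref{prop:kernel} allows $k-2$.

\begin{theorem}\label{th:seth}
Let $k\geq5$ and $\varepsilon>0$. If SETH holds, then no algorithm decides in time $O(n^{k-2-\varepsilon})$ whether a PLP with $n$ rules, no two of them mutually defeasible, has an answer set of size at most $k$. This holds even for programs of the form $\mathcal P(G)$ that have no larger answer sets.
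\end{theorem}

\begin{proof}
Suppose that there is such an algorithm. We may assume $\varepsilon\leq1$. Fix $w$, and let $\varphi$ be a CNF formula with $N$ variables and clauses of length at most $w$, so that it has $O(N^w)$ distinct clauses.

Put $d=\lceil\sqrt{N/(k-2)}\,\rceil$ and $q=2^d$. After adding unused variables, divide the variables into $k-2$ blocks of size $d^2$. For $i\leq k-2$, let $B_i=\{0,\ldots,q-1\}^d$, and read the binary digits of $x\in B_i$ as an assignment to block $i$. Let $B_{k-1}=B_k=\{-k^2q,\ldots,k^2q\}^d$. Let $M$ be the matrix (\ref{eq:M}), and let all $b_i$ be zero.

For each symmetric integer matrix $c$ with entries of absolute value at most $dk^4q^2$, we form a graph $G_c$. Start with $G(M,b,c)$, and add a directed triangle on three new vertices for every clause of $\varphi$. Whenever $i\leq k-2$ and the assignment $x$ makes a literal of the clause true, add arcs from the vertex $(i,x)$ to all three vertices of the triangle. The graph $G_c$ is oriented. We show that $\varphi$ is satisfiable if and only if some $G_c$ has a kernel.

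($\Leftarrow$) Let $K$ be a kernel of $G_c$, and consider a clause. If $K$ contained no vertex $(i,x)$ satisfying the clause, then its intersection with the triangle of that clause would be a kernel of the triangle. A directed triangle has no kernel. So every clause is satisfied by some $(i,x)\in K$, and consequently $K$ contains no vertex of any triangle. By Proposition~\ref{prop:kernel}, $K$ has at most one vertex in each class. Hence $|K|\leq k$, and the block assignments in $K$ extend to an assignment that satisfies $\varphi$.

($\Rightarrow$) Let $x_1,\ldots,x_{k-2}$ encode a satisfying assignment, and put
\[
x_{k-1}=-\sum_{j\leq k-2}(k-j)\,x_j,\qquad x_k=\sum_{j\leq k-2}(k-1-j)\,x_j .
\]
These vectors lie in $B_{k-1}$ and $B_k$, and
\[
\sum_{j=1}^k(k-j)\,x_j=\sum_{j=1}^k(k-1-j)\,x_j=0 .
\]
It follows that $\sum_jx_j=\sum_jjx_j=0$, and so $\sum_jM_{ij}x_j=0$ for all $i$. Put $c_{ij}=\ip{x_i}{x_j}$. This matrix is among those considered, and the tuple fits $(b,c)$. By Proposition~\ref{prop:kernel}, the vertices $(i,x_i)$ form a kernel of $G(M,b,c)$. They send arcs to all vertices of all triangles, so they also form a kernel of $G_c$.

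We may therefore decide $\varphi$ by running the algorithm on every $\mathcal P(G_c)$. By Proposition~\ref{prop:graph} and the argument above, these programs have no mutually defeasible rules and no answer set of size greater than $k$. There are $2^{O(\sqrt N)}$ matrices $c$. The sizes of the sets $B_i$ and the number of rules in each program are bounded by some $n_0=2^{N/(k-2)+O(\sqrt N)}$, and each program can be built in time $n_0^2N^{O(1)}$. Since $k-2-\varepsilon\geq2$, the total time is
\[
2^{(1-\varepsilon/(k-2))N+O(\sqrt N)} .
\]
The saving $\varepsilon/(k-2)$ does not depend on $w$, which contradicts SETH.
\end{proof}

\section{Conclusion}

We have measured how far the absence of mutual defeasibility restricts a prioritized logic program with small answer sets. For each fixed size $k\geq3$, the maximum number of answer sets falls from order $n^k$ to between $n^{k-2-o(1)}$ and $o(n^{k-1})$, and the lower bound also counts reducts. For $k\geq5$, SETH rules out any exponent below $k-2$ for the time needed to decide whether an answer set of size at most $k$ exists. Our lower bounds are statements about kernels of oriented graphs. They therefore apply equally to normal programs without preferences, and to stable extensions of argumentation frameworks without mutual attacks.

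Pairing a construction of Behrend's type with a removal lemma goes back to Ruzsa and Szemer\'edi \cite{rs}. Gowers and Janzer \cite{gj} used configurations of points on spheres for related problems about cliques in undirected graphs. The additional requirement here is that each conflict has just one direction, and that this direction serves all the answer sets at once. The sign condition in Definition~\ref{def:G} meets this requirement. The matrices of Gadouleau and Riis describe networks in which a node computes a function of several inputs, whereas a rule of $\Pi(G)$ can only be defeated by one atom at a time. Proposition~\ref{prop:kernel} connects the two settings without adding auxiliary atoms to the answer sets.

We have not determined the exact exponent of $f_2(n,k)$ for any $k\geq3$. Proposition~\ref{prop:small} shows that it exceeds $k-2$ for $k=3$ and $k=4$, and we do not know whether this persists for large $k$. A different choice of matrix cannot improve the bound given by Proposition~\ref{prop:count}, since a matrix of rank one with unit diagonal has $M_{ij}M_{ji}=1$.

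Finally, our constructions gain only when $n/k$ is large, and the situation is different when it is small. For $n=3k$, an unrestricted program can have $3^k$ answer sets of size $k$, while the bound of Gaspers and Li \cite{gaspers} allows an oriented graph fewer than $1.88^k$ kernels. The gap between their bounds $3^{n/6}$ and $1.2321^n$ is not affected by our results.

\end{document}
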